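# Sampling Allocation of LinUCB in Infinite Dimensions: A Sharp Bound on the Departure from Optimal Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Tan and Xu (2026) showed that LinUCB on a finite action set asymptotically samples from D-optimal designs when the reward gaps are $O(n^{-1/2})$. We determine how much of this survives in a Hilbert space, where LinUCB becomes GP-UCB. A design is D-optimal exactly when the largest posterior variance equals the average posterior variance at the sampled actions. We prove that the ratio of these two variances is asymptotically at most $1+e^{-2}$, for every compact action set and every squared exploration radius that dominates the information gain. We then construct a real-analytic kernel that attains this constant. Its information gain exceeds $\log n$ by an arbitrarily slowly growing factor, yet the optimal-design limit fails and the normalized regret has no limit. The analysis has two further consequences. First, maximum-variance sampling asymptotically collects at least 88% of the maximal information gain, compared with the 63% guaranteed by submodularity. Second, for the Gaussian kernel, the sampling distribution converges to the equilibrium measure of the domain, which on a cube is a product of arcsine laws.

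## 1 Introduction

Optimistic algorithms are built to control regret, but the actions they choose also form an experimental design. Liu, Tan and Xu (2026) identified this design for LinUCB in the *small-gap regime*, where all reward differences are $O(n^{-1/2})$ over a horizon $n$. On a finite action set, the empirical sampling distribution approaches the set of D-optimal designs, and this determines the leading term of the regret.

Their proof tracks the $d$th root of the determinant of the design matrix, so it needs the dimension $d$ to be finite. The same algorithm is widely run with infinitely many features under the name GP-UCB (Srinivas et al., 2010). There the optimal design depends on the budget, because new directions keep becoming learnable, and a sequential algorithm cannot take back its earlier samples. This leads to our question:

> *Without finite dimension, how far can the sampling allocation of LinUCB be from a D-optimal design?*

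We measure the departure by the *Kiefer–Wolfowitz ratio* $\kappa_n$, the largest posterior variance divided by the average posterior variance at the sampled actions. It is at least one, with equality exactly at D-optimal designs. The theorem of Liu, Tan and Xu is equivalent to $\kappa_n\to1$. We show that the worst asymptotic value in infinite dimensions is exactly $1+e^{-2}\approx1.135$. Table 1 compares the settings.

| | Finite action set (Liu, Tan and Xu) | Compact set in a Hilbert space | Gaussian kernel |
|---|---|---|---|
| **Asymptotic ratio $\kappa_n$** | $1$ | worst case exactly $1+e^{-2}$ | $1$ |
| **Asymptotic D-efficiency** | $1$ | worst case in $[0.880,\,0.905]$ | $1$ |
| **Sampling distribution** | approaches the D-optimal set | need not approach it, or converge | converges to the equilibrium measure |

*Table 1: Sampling allocation of LinUCB in the small-gap regime.*

### 1.1 Contributions

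- **A universal design guarantee.** For every compact action set, $\kappa_n\le1+e^{-2}+o_{\mathbb P}(1)$ (Theorem 1). No condition on eigenvalue decay is needed. The proof shows that the log-eigenvalues of the design matrix can grow quickly only while the largest variance falls quickly.

- **A matching example.** One real-analytic kernel on a rectangle attains the constant (Theorem 2). Both the optimal-design limit and the regret limit fail for this kernel. Its information gain can be $O(\omega(n)\log n)$ for any prescribed $\omega(n)\to\infty$. Hence no upper bound on the information gain that admits infinite dimension can restore these limits.

- **An explicit limit for the Gaussian kernel.** Here $\kappa_n\to1$, and the samples follow the pluripotential equilibrium measure of the domain, whatever the lengthscale (Theorem 3). We also obtain the exact asymptotics of the largest posterior variance and of the regret.

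All three results apply to pure maximum-variance sampling as well.

### 1.2 Related Works

**Sampling allocation of UCB-type algorithms.** Kalvit and Zeevi (2021) and Khamaru and Zhang (2024) treat multi-armed bandits, and Fan, Tan and Wei (2025) treat LinUCB on the unit ball. The closest work is Liu, Tan and Xu (2026). We take from it the triangular-array framework and the reduction of LinUCB to approximate variance maximization.

**Greedy experimental design.** In finite dimension, variance maximization converges to D-optimality (Wynn, 1970), and Madan et al. (2019) give finite-sample guarantees. For general kernels, the standard guarantee is a fraction $1-1/e$ of the maximal information gain (Nemhauser et al., 1978; Srinivas et al., 2010). Sharma et al. (2015) improve it under a curvature bound. Our fraction $1/(1+e^{-2})$ needs no such condition, although it is asymptotic in $n$.

**Posterior variance bounds.** The usual bound for maximum-variance sampling is the information gain divided by $n$ (Vakili et al., 2021). For an optimized design, the effective dimension can replace the information gain (Camilleri et al., 2021). Theorem 1 gives this replacement for the sequential rule, with the best constant. Our comparison of traces and determinants is inspired by DeVore et al. (2013), whose results Santin and Haasdonk (2017) applied to noiseless kernel interpolation.

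**Boundary sampling and potential theory.** Gaussian-process acquisition rules are known to favor the boundary (Siivola et al., 2018; Bånkestad et al., 2026). Platte and Driscoll (2005) and Karvonen et al. (2021) connect Gaussian interpolation to potential theory and Fekete points. Bloom et al. (2010) prove that optimal designs for polynomial regression of growing degree converge to the equilibrium measure. Theorem 3 obtains this limit for GP-UCB with a fixed kernel, using the equidistribution theorem of Berman et al. (2011).

### 1.3 Outline of the Paper and Notation

Section 2 sets up the model. Section 3 presents the universal bound and the example. Section 4 treats the Gaussian kernel, and Section 5 concludes. Technical proofs are in Appendix A.

We write $\|a\|_Q^2=\langle a,Qa\rangle$, $W_1$ for the 1-Wasserstein distance, and $\Rightarrow$ for weak convergence. Determinants are Fredholm determinants. Hadamard's inequality $\det Q\le\prod_iQ_{ii}$ holds for positive definite $Q$ with $Q-I$ of trace class, by passing to the limit in finite sections.

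## 2 Preliminaries

### 2.1 Triangular-Array Linear Bandits in a Hilbert Space

Let $\mathcal H$ be a separable real Hilbert space and $\mathcal A\subset\mathcal H$ a fixed action set. In the $n$th instance, the learner plays $A_1,\dots,A_n\in\mathcal A$ and observes
$$Y_t=\langle A_t,\theta_\star^{(n)}\rangle+\eta_t .$$
We suppress the instance index on all other variables. A continuous kernel $k$ on a compact domain $\mathcal X$ gives the action set $\{a(x):x\in\mathcal X\}$, where $k(x,x')=\langle a(x),a(x')\rangle$.

**Assumption 1 (Subgaussian noise).** Given the past and $A_t$, the noise $\eta_t$ is centered and $\sigma$-subgaussian.

**Assumption 2 (Compact action set).** The set $\mathcal A$ is compact, and $L:=\max_{a\in\mathcal A}\|a\|>0$.

**Assumption 3 (Bounded parameters and small gaps).** There are constants $C_\theta,C_{\mathcal A}$ such that, for all $n$,
$$\|\theta_\star^{(n)}\|\le C_\theta,\qquad \max_{a,b\in\mathcal A}\langle a-b,\theta_\star^{(n)}\rangle\le C_{\mathcal A}/\sqrt n .$$

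The pseudo-regret is $\mathcal R_n=\sum_{t\le n}\max_{a\in\mathcal A}\langle a-A_t,\theta_\star^{(n)}\rangle$.

For a probability measure $\pi$ on $\mathcal A$ and a budget $s\ge0$, define
$$M(\pi)=\int a\otimes a\,\pi(\mathrm da),\qquad \Phi_s(\pi)=\log\det(I+sM(\pi)),\qquad \Gamma(s)=\max_\pi\Phi_s(\pi).$$
The maximizers form the set $\mathcal P_D(s)$ of *D-optimal designs*. Up to the customary factor $1/2$, $\Gamma$ is the maximal information gain, with fractional allocations allowed. It is continuous, concave, strictly increasing and unbounded, and $\Gamma(0)=0$.

We also have $\Gamma(s)=o(s)$. Indeed, fix an orthonormal basis and $\varepsilon>0$. Compactness gives $r$ with $\sum_{i>r}a_i^2\le\varepsilon$ on $\mathcal A$. Hadamard's inequality then gives $\Gamma(s)\le r\log(1+sL^2)+\varepsilon s$.

### 2.2 The LinUCB Algorithm

Rescaling the actions lets us take the ridge parameter to be one. Put
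$$V_t=I+\sum_{s\le t}A_s\otimes A_s,\qquad \widehat\theta_t=V_t^{-1}\sum_{s\le t}Y_sA_s .$$
LinUCB plays, with arbitrary measurable tie-breaking,
$$A_t\in\operatorname*{argmax}_{a\in\mathcal A}\Big\{\langle a,\widehat\theta_{t-1}\rangle+\sqrt{\beta_t}\,\|a\|_{V_{t-1}^{-1}}\Big\}.$$

**Assumption 4 (Exploration radius).** The sequence $\beta_t$ is deterministic, and $\beta_t/\Gamma(t)\to\infty$.

This covers radii of the form $\beta_t\asymp\Gamma(t)\log^3t$, as in the original frequentist analysis of GP-UCB (Srinivas et al., 2010). It excludes the borderline case $\beta_t\asymp\Gamma(t)$, which Liu, Tan and Xu can allow for finite action sets.

### 2.3 Empirical Sampling Distributions and Their Efficiency

Let $\pi_n=n^{-1}\sum_{t\le n}\delta_{A_t}$. Define the largest variance, the effective dimension and the Kiefer–Wolfowitz ratio by
$$g_t=\max_{a\in\mathcal A}\|a\|^2_{V_t^{-1}},\qquad D_n=\operatorname{tr}(I-V_n^{-1})=\sum_{t\le n}\|A_t\|^2_{V_n^{-1}},\qquad \kappa_n=\frac{ng_n}{D_n}.$$
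The derivative of the concave function $\Phi_n$ at $\pi_n$ toward $\delta_a$ is $n\|a\|^2_{V_n^{-1}}-D_n$. Hence $\kappa_n\ge1$, with equality if and only if $\pi_n\in\mathcal P_D(n)$. This is the regularized form of the equivalence theorem of Kiefer and Wolfowitz (1960).

Suppose that $\mathcal A$ spans $\mathbb R^d$. Then $\kappa_n\to1$ gives $ng_n\le d+o(1)$, so every limit point of $\pi_n$ is D-optimal in the classical sense. Conversely, convergence to the classical D-optimal set gives $ng_n\to d$ and $D_n\to d$. So $\kappa_n\to1$ restates the optimal-design limit without reference to the dimension.

The *D-efficiency* is the fraction of the budget that an optimal design needs in order to match LinUCB:
$$\operatorname{eff}_n=\Gamma^{-1}(\log\det V_n)/n .$$

## 3 Sharp Design Guarantee and Regret Analysis of LinUCB

### 3.1 A Universal Bound in the Small-Gap Regime

**Theorem 1 (Universal bound on the Kiefer–Wolfowitz ratio).** *Under Assumptions 1–4,*
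$$\kappa_n\le1+e^{-2}+o_{\mathbb P}(1).$$

In particular, the largest posterior variance is asymptotically at most $1.136\,D_n/n$. The ratio also controls efficiency, as in the classical bound of Atwood (1969).

**Corollary 1 (Information collected by LinUCB).** *Under Assumptions 1–4,*
$$\frac{\log\det V_n}{\Gamma(n)}\ \ge\ \operatorname{eff}_n\ \ge\ \frac1{1+e^{-2}}-o_{\mathbb P}(1).$$

*Proof.* Concavity of $\log\det$ gives, for every $\pi$ and $s$,
$$\Phi_s(\pi)\le\log\det V_n+\operatorname{tr}\big[V_n^{-1}(I+sM(\pi)-V_n)\big]\le\log\det V_n-D_n+sg_n .$$
Taking $s=n/\kappa_n$ shows that $\operatorname{eff}_n\ge1/\kappa_n$, and Theorem 1 applies. The first inequality follows from the concavity of $\Gamma$. ∎

### 3.2 A Kernel That Attains the Bound

**Theorem 2 (Sharpness and failure of the optimal-design limit).** *Let $\omega(n)\to\infty$. There is a real-analytic kernel on a closed rectangle in $\mathbb R^2$, with $\Gamma(n)=O(\omega(n)\log n)$, for which the following hold under Assumptions 1–4.*

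*(a) Along a deterministic sequence of horizons, and for a constant $c>0$,*
$$\kappa_n\xrightarrow{\mathbb P}1+e^{-2},\qquad \operatorname{dist}_{W_1}(\pi_n,\mathcal P_D(n))\ge c-o_{\mathbb P}(1).$$

*(b) There is a unit vector $\theta_0$ such that, for $\theta_\star^{(n)}=\theta_0/\sqrt n$, every number in $[0,1)$ is the limit in probability of $\mathcal R_n/\sqrt n$ along some deterministic sequence of horizons. In particular, $\pi_n$ has no limit.*

*(c) If the domain is restricted to a suitable smaller rectangle, then along a deterministic sequence of horizons,*
$$\operatorname{eff}_n\le\frac{256}{283}+o_{\mathbb P}(1).$$

**Remark 1 (The growth condition is the best possible).** Any $r$ linearly independent actions give $\Gamma(n)\ge r\log n-O(1)$. Thus $\Gamma(n)=O(\log n)$ forces finite dimension, and the factor $\omega(n)$ cannot be removed.

**Remark 2 (D-efficiency).** Theorems 1 and 2 determine the worst case of $\kappa_n$ exactly. They place the worst asymptotic D-efficiency between $0.8807$ and $0.9046$, and we have not determined its exact value.

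### 3.3 Main Steps in the Proofs of Theorems 1 and 2

The argument has four steps. The first removes the rewards and the noise. The next two prove the upper bound, and the last constructs the example.

#### Step 1: Reduction to approximate variance maximization

Consider deterministic action sequences $A_1,\dots,A_n$, one for each of infinitely many horizons $n$. Call such an array *nearly greedy* if there are $\varepsilon_n\to0$ and $r_n=O(\sqrt n)$ such that
$$\|A_t\|^2_{V_{t-1}^{-1}}\ge(1-\varepsilon_n)\,g_{t-1}\qquad\text{for } r_n\le t\le n. \tag{1}$$
We may assume that $r_n\ge\sqrt n$. Keeping a fixed initial fraction of each sequence gives another nearly greedy array.

**Proposition 1 (LinUCB is nearly greedy).** *Under Assumptions 1–4, there is a deterministic sequence $\varepsilon_n\to0$ such that (1) holds with $r_n=\sqrt n$ on events of probability tending to one.*

A limit or asymptotic bound that holds for every nearly greedy array therefore holds in probability for LinUCB. Otherwise, choosing a violating outcome in infinitely many of these events would give a violating array.

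#### Step 2: Two-sided control of eigenvalue growth

Fix a nearly greedy array. For $x\in[0,1]$, define $V(x)$ by linear interpolation of $V(t/n)=V_t$, and put
$$G(x)=n\max_{a\in\mathcal A}\|a\|^2_{V(x)^{-1}} .$$
Let $e^{y_1(x)}\ge e^{y_2(x)}\ge\cdots$ be the eigenvalues of $V(x)$ on the span of $A_1,\dots,A_n$. The function $G$ is continuous and nonincreasing. Each $y_i$ is nonnegative and nondecreasing. Moreover,
$$G(1)=ng_n,\qquad D_n=\sum_i\big(1-e^{-y_i(1)}\big).$$

**Lemma 1 (Eigenvalue growth).** *There is a sequence $\alpha_n\uparrow1$ with the following property. For $3r_n/n\le x\le x'\le1$, the increments $z_i=y_i(x')-y_i(x)$ satisfy*
$$\sum_i(e^{z_i}-1)\le(x'-x)\,G(x),\qquad \sum_iz_i\ge\alpha_n\int_x^{x'}G . \tag{2}$$
*Moreover, for each fixed $\tau\in(0,1)$, we have $\tau G(\tau)\le17D_n$ for all large $n$.*

#### Step 3: A weighted energy inequality

Informally, (2) says that $G=\sum_iy_i'$ and $-G'\ge\sum_i(y_i')^2$. For a weight $p\ge0$, this suggests
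$$(pG)'\le\sum_i\big(p'y_i'-p\,(y_i')^2\big),$$
in which each eigenvalue can be treated separately. Appendix A.3 proves an averaged form of this inequality. Two choices of $p$ give the following bounds.

**Proposition 2 (Variance bounds).** *Every nearly greedy array satisfies*
$$ng_n\le\big(1+e^{-2}+o(1)\big)D_n . \tag{3}$$
*For any finite-dimensional subspaces $E_n\subset\mathcal H$, it also satisfies*
$$ng_n\le(1+o(1))\Big(\dim E_n+2n\max_{a\in\mathcal A}\operatorname{dist}(a,E_n)^2\Big). \tag{4}$$

*Proof of Theorem 1.* Combine Proposition 1 with (3). ∎

#### Step 4: The extremal kernel

The example has two groups of features at each of a sequence of time scales. Information grows logarithmically in the first group and almost linearly in the second. A parameter $u$ trades one group against the other. An optimal design holds $u$ fixed, whereas variance maximization starts at $u=1$ and lowers it gradually.

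Let $u_0\in\{0,9/16\}$. The domain consists of pairs $(\varphi,\vartheta)$ with $0\le\varphi\le\arccos\sqrt{u_0}$ and $0\le\vartheta\le2\pi$. Write $u=\cos^2\varphi\in[u_0,1]$, and define the features
$$a(\varphi,\vartheta)_\nu=\sqrt{b_\nu h_\nu(u)}\;e^{\mathrm i\nu\vartheta},\qquad \nu\in\mathbb Z .$$
They lie in the real Hilbert space $\{a\in\ell^2(\mathbb Z):a_{-\nu}=\overline{a_\nu}\}$. We compute matrix entries in its complexification $\ell^2(\mathbb Z)$, which changes no variance, trace or determinant.

Level $0$ is the frequency $0$, with $b_0=1$ and $h_0(u)=u$. Partition the other frequencies into sets $I_j,J_j$ ($j\ge1$), each symmetric about zero, with
$$|I_j|=N_j:=2^{3^j},\qquad |J_j|=jN_j .$$
Level $j$ is $I_j\cup J_j$. For time scales $T_j$ chosen below, set
$$\big(b_\nu,h_\nu(u)\big)=\Big(\frac j{T_j},\,u\Big)\ \text{ on } I_j,\qquad \big(b_\nu,h_\nu(u)\big)=\Big(\frac1{4jT_j},\,1-u^2\Big)\ \text{ on } J_j .$$

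Let $R_j$ be the number of frequencies in levels below $j$. Choose increasing integers $t_j$ such that $\omega(n)\ge R_{j+1}$ for $n\ge t_j$. Starting from $T_0=1$, choose $T_j\ge2T_{j-1}$ so large that $b_\nu\le e^{-\nu^2}$ on level $j$ and
$$\sum_{\nu\in\text{level }j}b_\nu\le\frac{2^{-j}}{\max\{t_j,T_{j-1}\}} .$$
These choices make the other levels negligible at time scale $T_j$:
$$R_j\log N_j=o(N_j),\qquad \sum_{\nu\in\text{levels}>j}b_\nu\le\frac1{T_j}. \tag{5}$$
The kernel is real-analytic, because $b_\nu\le e^{-\nu^2}$, $\sqrt u=\cos\varphi$ and $\sqrt{1-u^2}=\sin\varphi\,\sqrt{1+\cos^2\varphi}$.

Let $u_t$ be the parameter of $A_t$, and put $U_t=\sum_{s\le t}u_s$ and $Z_t=\sum_{s\le t}(1-u_s^2)$. We have
$$(V_t)_{\nu\nu}=1+b_\nu\sum_{s\le t}h_\nu(u_s),\qquad \frac1{(V_t)_{\nu\nu}}\le(V_t^{-1})_{\nu\nu}\le1 .$$
Averaging the variance over $\vartheta$ removes all off-diagonal terms. Hence, for all $u$ and $j$,
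$$g_t\ \ge\ \sum_\nu b_\nu h_\nu(u)(V_t^{-1})_{\nu\nu}\ \ge\ \frac{N_j\,u}{T_j/j+U_t}+\frac{N_j(1-u^2)}{4T_j+Z_t/j}. \tag{6}$$

**Proposition 3 (Fluid limit of the example).** *Fix $X>0$ and let $n_j=\lfloor XT_j\rfloor$. Every nearly greedy array with these horizons satisfies*
$$\frac1{T_j}\sum_{t\le n_j}\delta_{(t/T_j,\,u_t)}\ \Rightarrow\ \int_0^X\delta_{(x,\,u^\circ(x))}\,\mathrm dx,$$
*where $u^\circ(x)=1$ for $x\le2$ and $u^\circ(x)=\max\{u_0,(x-1)^{-1/2}\}$ for $x>2$.*

*Proof of Theorem 2.* Hadamard's inequality gives
$$\Phi_s(\pi)\le\sum_\nu\log\Big(1+sb_\nu\int h_\nu\,\mathrm d\pi\Big), \tag{7}$$
with equality when $u$ is constant and $\vartheta$ is uniform. For $t_j\le n<t_{j+1}$, it follows that
$$\Gamma(n)\le R_{j+1}\log(1+n)+1\le\omega(n)\log(1+n)+1 .$$

By Proposition 1, it suffices to consider nearly greedy arrays. Take $n=n_j$. Proposition 3 gives
$$U_n/T_j\to v:=\int_0^Xu^\circ,\qquad Z_n/T_j\to w:=\int_0^X\big(1-(u^\circ)^2\big).$$

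*(a)* Let $u_0=0$ and $X=1+e^2$. Then $v=2e$ and $w=e^2-3$. By (5),
$$D_n\le\sum_\nu\Big(1-\frac1{(V_n)_{\nu\nu}}\Big)\le R_j+N_j+\frac{N_jZ_n}{4T_j}+X=N_j\Big(\frac X4+o(1)\Big).$$
Taking $u=1/e$ in (6) gives
$$ng_n\ge N_jX\Big(\frac1{2e^2}+\frac{1-e^{-2}}4-o(1)\Big)=N_j\Big(\frac X4(1+e^{-2})-o(1)\Big).$$
Together with (3), these bounds give $\kappa_n\to1+e^{-2}$.

Next, replacing $u$ by its mean strictly increases the right side of (7), unless $u$ is already constant. So $u$ is constant under every D-optimal design. The coordinate $a_0=\sqrt u$ is a 1-Lipschitz function of the action, and its law under $\pi_n$ converges to a nondegenerate law. Thus the $W_1$-distance from $\pi_n$ to $\mathcal P_D(n)$ is bounded away from zero for large $j$.

*(b)* Let $u_0=0$, and let $\theta_0$ be the basis vector at frequency $0$. For $X\ge2$,
$$\frac{\mathcal R_n}{\sqrt n}=\int(1-\sqrt u)\,\mathrm d\pi_n\ \to\ \frac1X\int_2^X\big(1-(x-1)^{-1/4}\big)\,\mathrm dx .$$
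The limit is continuous in $X$, vanishes at $X=2$, and tends to $1$ as $X\to\infty$.

*(c)* Let $u_0=9/16$ and $X=283/27$. The function $u^\circ$ reaches $u_0$ at $x=337/81$, and integration gives
$$v=\frac{64}9,\qquad w=\frac{175}{27}-4\log\frac43 .$$
Let $\pi^0$ have $u=u_0$ and uniform $\vartheta$, and fix $S>0$. Apply (7) to $\pi_n$, and its equality case to $\pi^0$. Levels below $j$ contribute at least $-O(R_j)$ to the difference, and levels above $j$ contribute at least $-X$. Therefore
$$\Phi_{ST_j}(\pi^0)-\log\det V_n\ge N_j\Big(\log\frac{Su_0}v+\frac{S(1-u_0^2)-w}4-o(1)\Big).$$
The limit of the bracket is increasing in $S$ and vanishes at $S=256/27$. Hence $\limsup_j\operatorname{eff}_{n_j}\le256/283$. ∎

## 4 Sampling Allocation under the Gaussian Kernel

Theorem 2 shows that smoothness of the kernel does not by itself produce a limiting allocation. For the Gaussian kernel a limit does exist, and the bound (4) lets us identify it.

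### 4.1 Equilibrium-Measure Limit in the Small-Gap Regime

Let $\mathcal X\subset\mathbb R^d$ be compact with nonempty interior. Its *equilibrium measure* $\mu_{\mathcal X}$ is the normalized Monge–Ampère measure of the regularized extremal function of $\mathcal X\subset\mathbb C^d$. On $[-1,1]^d$ its density is proportional to $\prod_i(1-x_i^2)^{-1/2}$. On the unit ball its density is proportional to $(1-\|x\|^2)^{-1/2}$ (Bedford and Taylor, 1986). In this section we view $\pi_n$ as a measure on $\mathcal X$.

**Theorem 3 (Equilibrium-measure limit of GP-UCB).** *Let $k(x,x')=c_0\exp(-\|x-x'\|^2/(2\ell^2))$ with $c_0,\ell>0$, and put*
$$\Lambda_n=\frac1{d!}\Big(\frac{\log n}{\log\log n}\Big)^d .$$
*Under Assumptions 1–4, the following limits hold in probability:*
$$\pi_n\Rightarrow\mu_{\mathcal X},\qquad \kappa_n\to1,\qquad ng_n/\Lambda_n\to1 .$$
*Every sequence of $n$-point designs, however chosen, has $\liminf ng_n/\Lambda_n\ge1$.*

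If the mean reward is $f_0/\sqrt n$, with $f_0$ in the reproducing kernel Hilbert space, it follows that
$$\frac{\mathcal R_n}{\sqrt n}\xrightarrow{\mathbb P}\max_{\mathcal X}f_0-\int f_0\,\mathrm d\mu_{\mathcal X}.$$

**Remark 3 (Comparison with the information-gain bound).** Apply the theorem to exact maximum-variance sampling and sum $\log(1+g_t)$ over $t$. This gives $\Gamma(n)\ge(1-o(1))\Lambda_n\log n/(d+1)$. The usual bound $g_n=O(\Gamma(n)/n)$ therefore loses a factor of order at least $\log n$.

### 4.2 Proof of Theorem 3

Let $N(m)=\binom{m+d}d$, and let $\operatorname{VDM}_m$ be the Vandermonde determinant of $N(m)$ points in the monomials of degree at most $m$. We use the following result of Berman et al. (2011); see also Bloom et al. (2012).

> *If configurations $P_m\in\mathcal X^{N(m)}$ satisfy*
> $$\log\frac{\max_{\mathcal X^{N(m)}}|\operatorname{VDM}_m|}{|\operatorname{VDM}_m(P_m)|}=o\big(mN(m)\big), \tag{8}$$
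> *then their empirical measures converge weakly to $\mu_{\mathcal X}$.*

*Proof of Theorem 3.* Fix a nearly greedy array and $\varepsilon\in(0,1)$. By dilating $\mathcal X$, assume that $\ell=1$. Use the features
$$a(x)_\gamma=\sqrt{c_0/\gamma!}\;e^{-\|x\|^2/2}x^\gamma,\qquad\gamma\in\mathbb N_0^d .$$
Write $m_n=\log n/\log\log n$. Constants $C$ depend only on $\mathcal X$ and $c_0$.

First, we bound the variance from above. The squared distance from $a(x)$ to the span of the coordinates with $|\gamma|\le m$ is
$$c_0e^{-\|x\|^2}\sum_{r>m}\frac{\|x\|^{2r}}{r!}\le\frac{C^m}{m!}.$$
For $m=\lceil(1+\varepsilon)m_n\rceil$, the right side is $n^{-1-\varepsilon+o(1)}$. Applying (4) and letting $\varepsilon\to0$ gives
$$ng_n\le(1+o(1))\Lambda_n. \tag{9}$$

Second, we show that $\pi_n$ controls weighted polynomials. From now on, let $m=\lfloor(1-\varepsilon)m_n\rfloor$ and $N=N(m)\sim(1-\varepsilon)^d\Lambda_n$. Let $\mathcal F$ be the space of functions $f(x)=e^{-\|x\|^2/2}P(x)$ with $\deg P\le m$.

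Since $\mathcal X$ contains a cube, the Bernstein–Walsh inequality bounds the coefficients of $P$ by $C^m\|f\|_\infty$, where the norm is taken over $\mathcal X$. Hence $f=\langle\theta_f,a(\cdot)\rangle$ with
$$\|\theta_f\|^2\le C^mm!\,\|f\|_\infty^2=n^{1-\varepsilon+o(1)}\|f\|_\infty^2. \tag{10}$$
The Cauchy–Schwarz inequality gives $\|f\|_\infty^2\le g_n\big(\|\theta_f\|^2+n\int f^2\,\mathrm d\pi_n\big)$. By (9) and (10), the first term can be absorbed into the left side. Thus
$$\|f\|_\infty^2\le B_n\int f^2\,\mathrm d\pi_n\quad\text{for all } f\in\mathcal F,\qquad B_n=(1+o(1))\,ng_n. \tag{11}$$

Let $f_1,\dots,f_N$ be an orthonormal basis of $\mathcal F$ in $L^2(\pi_n)$, and put $K=\sum_if_i^2$. Then (11) says that $K\le B_n$ on $\mathcal X$. Integrating gives $N\le B_n$. As $\varepsilon$ is arbitrary, $\liminf ng_n/\Lambda_n\ge1$. This step used nothing about the design except (9), so it also proves the last assertion of the theorem.

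By (10) and (11), $n\int f^2\,\mathrm d\pi_n\ge n^{\varepsilon-o(1)}\|\theta_f\|^2$ on $\mathcal F$. So $V_n$ has $N$ eigenvalues of size at least $n^{\varepsilon-o(1)}$, and $D_n\ge(1-o(1))N$. With (9), this gives $\kappa_n\to1$.

Finally, we identify the limit. Let $\Delta(x_1,\dots,x_N)=\det[f_i(x_l)]$, and draw $N$ points from the probability measure $(\Delta^2/N!)\,\pi_n^{\otimes N}$. Expanding the determinant shows that each point has law $(K/N)\,\pi_n$.

The event $\{\Delta^2<1\}$ has probability at most $1/N!$. Hadamard's inequality gives $\Delta^2\le B_n^N$ everywhere on $\mathcal X^N$. Also, $\Delta$ is a constant multiple of $\operatorname{VDM}_m\cdot\prod_le^{-\|x_l\|^2/2}$. So outside that event, the left side of (8) is at most $N\log(CB_n)=o(mN)$.

The empirical measure of the drawn points therefore converges to $\mu_{\mathcal X}$ in probability. Taking expectations gives $(K/N)\,\pi_n\Rightarrow\mu_{\mathcal X}$. Since $K/N\le B_n/N\le(1-\varepsilon)^{-d}+o(1)$, every weak limit point $\pi$ of $\pi_n$ satisfies $\pi\ge(1-\varepsilon)^d\mu_{\mathcal X}$. Letting $\varepsilon\to0$ gives $\pi=\mu_{\mathcal X}$. ∎

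## 5 Conclusion

The optimal-design limit of LinUCB can fail as soon as the dimension is infinite. What remains for every compact action set is that the optimality condition holds within a factor $1+e^{-2}$, and this factor cannot be lowered. For the Gaussian kernel the factor tends to one, and the allocation converges to the equilibrium measure.

Two questions remain open. The first is the exact worst-case D-efficiency, which lies between $1/(1+e^{-2})$ and $256/283$. The second is whether the guarantees persist when $\beta_t\asymp\Gamma(t)$, where the estimation error may be comparable to the exploration bonus.

## Appendix A: Proofs of the Main Technical Results

### A.1 Proof of Proposition 1

We use the self-normalized inequality in a separable Hilbert space (Abbasi-Yadkori, 2012; Whitehouse et al., 2023). Under Assumption 1, with probability at least $1-\delta$,
$$\Big\|\sum_{s\le t}\eta_sA_s\Big\|^2_{V_t^{-1}}\le\sigma^2\big(\log\det V_t+2\log(1/\delta)\big)\qquad\text{for all } t .$$
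Choose $\delta$ by $2\log(1/\delta)=\Gamma(\sqrt n)$, so that $\delta\to0$. On this event, for $\sqrt n\le t\le n$,
$$\|\widehat\theta_{t-1}-\theta_\star^{(n)}\|_{V_{t-1}}\le C_\theta+\sigma\sqrt{2\Gamma(t)} .$$
Also, $g_{t-1}\ge L^2/(1+nL^2)$. By Assumption 4, there is a deterministic $\rho_n\to0$ such that, for all these $t$,
$$\|\widehat\theta_{t-1}-\theta_\star^{(n)}\|_{V_{t-1}}\le\rho_n\sqrt{\beta_t},\qquad \frac{C_{\mathcal A}}{\sqrt n}\le\rho_n\sqrt{\beta_tg_{t-1}} .$$
Comparing the index of $A_t$ with that of an action attaining $g_{t-1}$ gives
$$(1+\rho_n)\|A_t\|_{V_{t-1}^{-1}}\ge(1-2\rho_n)\sqrt{g_{t-1}} .$$
This proves (1). ∎

### A.2 Proof of Lemma 1

For positive definite matrices, $\operatorname{tr}(PQ)$ is at least the sum of the products of their eigenvalues taken in opposite orders. Hence
$$\sum_i(e^{z_i}-1)\le\operatorname{tr}\big[V(x)^{-1}(V(x')-V(x))\big]=n\int_x^{x'}\|A_{\lceil nr\rceil}\|^2_{V(x)^{-1}}\,\mathrm dr\le(x'-x)G(x).$$

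For the second inequality in (2), let $t\ge3r_n$. There are at least $r_n$ rounds between $r_n$ and $3r_n$. By (1) and the monotonicity of $g$,
$$r_n\log\big(1+(1-\varepsilon_n)g_{t-1}\big)\le\Gamma(3r_n)=o(r_n).$$
Thus $g_{t-1}\to0$ uniformly over such $t$. For $nx\in(t-1,t)$, the Sherman–Morrison formula gives
$$\frac{\mathrm d}{\mathrm dx}\log\det V(x)=n\|A_t\|^2_{V(x)^{-1}}\ge\frac{n\|A_t\|^2_{V_{t-1}^{-1}}}{1+g_{t-1}}\ge\frac{1-\varepsilon_n}{1+g_{t-1}}\,G(x).$$
Integrating proves (2).

For the last assertion, take $n$ large enough that $\alpha_n\ge1/2$. We have $z^2\le(e^z-1)(1-e^{-z})$ for all $z$, and $\sum_i(1-e^{-z_i})\le D_n$. Apply (2) on $[x/2,x]$ together with the Cauchy–Schwarz inequality:
$$\Big(\frac x4G(x)\Big)^2\le\Big(\sum_iz_i\Big)^2\le\frac x2\,G(x/2)\,D_n .$$
So $Q(x):=xG(x)/(16D_n)$ satisfies $Q(x)^2\le Q(x/2)$ whenever $x/2\ge3r_n/n$.

To start this recursion, note that $G(1)\ge nL^2/(1+nL^2)\ge1/2$ for large $n$. Then (2) on $[1/2,1]$ gives $\sum_iy_i(1)\ge1/8$. Hence $D_n\ge1-e^{-1/8}\ge1/10$, and $Q\le nL^2$ everywhere. Iterating the recursion gives
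$$Q(\tau)\le(nL^2)^{6r_n/(\tau n)}\to1 .$$
Therefore $\tau G(\tau)\le17D_n$ for large $n$. ∎

### A.3 Proof of Proposition 2

Let $p$ be a nonnegative $C^1$ function on $[0,1]$ satisfying
$$p(x)\le xp'(x)\le2p(x),\qquad p(x)\le C_px^2. \tag{12}$$
Let $F$ be a function with $F(y)\ge1-e^{-y}$ such that
$$\int_0^1(p'\zeta-p\zeta^2)\le F(y)\qquad\text{for all bounded }\zeta\ge0\text{ with }\int_0^1\zeta\le y. \tag{13}$$
We first prove that
$$p(1)\,ng_n\le(1+o(1))\sum_iF(y_i(1)). \tag{14}$$

Fix a small $\tau>0$ and put $\delta=\tau^2$. For $x\in[\tau,1-\delta]$, define
$$\zeta_i(x)=\frac{y_i(x+\delta)-y_i(x)}\delta,\qquad S_1=\sum_i\zeta_i,\qquad S_2=\sum_i\zeta_i^2 .$$
Set $\zeta_i=0$ elsewhere, so that $\int_0^1\zeta_i\le y_i(1)$. Define also the two averages
$$\overline G(x)=\frac1\delta\int_0^\delta G(x+r)\,\mathrm dr,\qquad H(x)=\frac2{\delta^2}\int_0^\delta(\delta-r)\,G(x+r)\,\mathrm dr .$$
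Monotonicity of $G$ and direct differentiation give
$$\overline G\le G,\qquad G(1)\le H\le G,\qquad H'=-\frac2\delta(G-\overline G).$$
By (12), $p'\le2p/\tau=\tau\cdot2p/\delta$ on this interval. Therefore
$$(pH)'\le p'G-\frac{2p}\delta(G-\overline G)\le p'\overline G-(1-\tau)\frac{2p}\delta(G-\overline G).$$

Now (2) and $e^z-1\ge z+z^2/2$ give
$$G\ge S_1+\frac\delta2S_2,\qquad \overline G\le\frac{S_1}{\alpha_n}.$$
Using these bounds and $p\le p'$, we obtain, for all large $n$,
$$(pH)'\le\Big(\frac1{\alpha_n}+\frac2\delta\Big(\frac1{\alpha_n}-1\Big)\Big)p'S_1-(1-\tau)pS_2\le(1+\tau)p'S_1-(1-\tau)pS_2 .$$
Integrate over $[\tau,1-\delta]$, and apply (13) to each function $\frac{1-\tau}{1+\tau}\zeta_i$. This yields
$$p(1-\delta)\,G(1)\le p(\tau)G(\tau)+\frac{(1+\tau)^2}{1-\tau}\sum_iF(y_i(1)).$$
By Lemma 1, $p(\tau)G(\tau)\le17C_p\tau D_n\le17C_p\tau\sum_iF(y_i(1))$. Letting $n\to\infty$ and then $\tau\to0$ proves (14).

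*Proof of (3).* Let $b=1/(1+e^2)$, and take
$$p(x)=\begin{cases}x^2/(4b),&x\le2b,\\ x-b,&x\ge2b.\end{cases}$$
This weight satisfies (12), and $p(1)=1/(1+e^{-2})$. Given $y\ge0$, put $c=e^{-y}$. For every $\zeta\ge0$,
$$p'\zeta-p\zeta^2\le c\,\zeta+\frac{(p'-c)_+^2}{4p}.$$
Substituting $x=2br$ on the first piece, we find
$$\begin{aligned}\int_0^1\frac{(p'-c)_+^2}{4p}&=\frac12\int_c^1\Big(1-\frac cr\Big)^2\mathrm dr+\frac{(1-c)^2}4\log\frac{1-b}b\\&=\frac{1-c^2}2+c\log c+\frac{(1-c)^2}2\\&=1-c+c\log c .\end{aligned}$$
Since $c\int\zeta\le cy=-c\log c$, condition (13) holds with $F(y)=1-e^{-y}$. For this $F$, (14) is exactly (3).

*Proof of (4).* Take $p(x)=x^2$. Since $2x\zeta-x^2\zeta^2\le\min\{1,2\zeta\}$, condition (13) holds with $F(y)=\min\{1,2y\}$. The numbers $e^{y_i(1)}-1$ are the eigenvalues of $\sum_tA_t\otimes A_t$. With $r=\dim E_n$, Ky Fan's principle gives
$$\sum_iF(y_i(1))\le r+2\sum_{i>r}\big(e^{y_i(1)}-1\big)\le r+2\sum_{t\le n}\operatorname{dist}(A_t,E_n)^2 .$$
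Now (14) implies (4). ∎

### A.4 Proof of Proposition 3

Write $n,N,T$ for $n_j,N_j,T_j$. Pass to a subsequence along which the measures in the statement converge. The first marginal of the limit is Lebesgue measure, so the limit has the form $\mathrm dx\,\rho_x(\mathrm du)$. Uniformly on $[0,X]$,
$$\frac{U_{\lfloor xT\rfloor}}T\to v(x):=\int_0^x\!\!\int u\,\rho_r(\mathrm du)\,\mathrm dr,\qquad \frac{Z_{\lfloor xT\rfloor}}T\to w(x):=\int_0^x\!\!\int(1-u^2)\,\rho_r(\mathrm du)\,\mathrm dr .$$
Define
$$q(u,v)=\frac uv+\frac{1-u^2}4 .$$
We show that $\rho_x$ is concentrated on the maximizer of $q(\cdot,v(x))$, by bounding the growth of $\log\det V_t$ from both sides.

Fix $\tau\in(0,X)$ and let $s=\lfloor\tau T\rfloor$. Apply (4) to the first $s$ rounds, using the subspace of the coordinates in $I_j$ and in levels below $j$. It has dimension $N+R_j$, and every action is within squared distance $N/(4T)+1/T$ of it. Hence
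$$sg_s\le\big(1+\tau/2+o(1)\big)N. \tag{15}$$
Together with (6) at $u=1$, this shows that $v(\tau)>0$.

For the lower bound, (2) gives $\log(\det V_n/\det V_s)\ge\alpha_n\sum_{s<t\le n}g_t$. By (6),
$$\liminf_j\frac1N\log\frac{\det V_n}{\det V_s}\ge\int_\tau^X\max_{u\in[u_0,1]}q(u,v(x))\,\mathrm dx. \tag{16}$$

For the upper bound, apply Hadamard's inequality to both $V_n$ and $V_s^{-1}$:
$$\log\frac{\det V_n}{\det V_s}\le\sum_\nu\log\big[(V_n)_{\nu\nu}(V_s^{-1})_{\nu\nu}\big].$$
We split the sum into four parts.

- *Levels below $j$.* Since $\max_uh_\nu(u)\ge1/2$, (6) gives $(V_s^{-1})_{\nu\nu}\le\min\{1,2g_s/b_\nu\}$. Each term is therefore at most $\log(1+2ng_s)=O(\log N)$. By (5), the total is at most $o(N)$.
- *Levels above $j$.* The total is at most $n\sum_{\text{levels}>j} b_\nu\le X$, by (5).
- *The set $J_j$.* The total is at most $NZ_n/(4T)$.
- *The set $I_j$.* By (6) at $u=1$, the mean of $(V_s^{-1})_{\nu\nu}$ over $I_j$ is at most $Tg_s/(jN)$. By concavity of the logarithm, the total is at most $N\log\big[(T/j+U_n)\,g_s/N\big]$.

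Combine these bounds with (15), and use $v(\tau)\le\tau$ and $w(\tau)\le\tau$. This gives
$$\begin{aligned}\limsup_j\frac1N\log\frac{\det V_n}{\det V_s}&\le\log\frac{v(X)}\tau+\frac{w(X)}4+\frac\tau2\\&\le\log\frac{v(X)}{v(\tau)}+\frac{w(X)-w(\tau)}4+\tau\\&=\int_\tau^X\!\!\int q(u,v(x))\,\rho_x(\mathrm du)\,\mathrm dx+\tau .\end{aligned}$$
Comparing with (16), we obtain
$$\int_\tau^X\Big(\max_uq(u,v(x))-\int q(u,v(x))\,\rho_x(\mathrm du)\Big)\mathrm dx\le\tau .$$

The integrand is nonnegative and $\tau$ is arbitrary, so the integrand vanishes almost everywhere. The function $q$ is strictly concave in $u$. Hence, for almost every $x$, the measure $\rho_x$ is the point mass at
$$v'(x)=\max\big\{u_0,\min\{1,2/v(x)\}\big\}.$$
The right side is a Lipschitz function of $v$, so this equation has a unique solution with $v(0)=0$. The solution is $v(x)=x$ for $x\le2$, then $v(x)=2\sqrt{x-1}$ until its slope reaches $u_0$, and linear afterward. Its derivative is $u^\circ$. Every subsequential limit is therefore the stated measure. ∎
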